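# An equidistribution criterion for asymptotic convexity of multistage stochastic mixed-integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multistage stochastic mixed-integer programs with rational constraint matrices, complete recourse, finite value functions and integrable random right-hand sides. Lin, Romeijnders and van Beesten showed that densities can be chosen for which all expected cost-to-go functions are arbitrarily close to convex functions. We determine exactly which sequences of distributions have this effect on every such model. The condition is that, at each non-zero rational frequency, the Fourier coefficients of the stage-$t$ distributions vanish uniformly over the translates of each rational simplicial cone. The convergence at stage $t$ is then uniform over the later-stage distributions. These may be stage-wise independent or given by any finite scenario tree, as long as they are independent of stage $t$. No density is needed: suitable discrete and one-factor distributions qualify. For stage-wise independent models with nested mean-CVaR objectives we prove a total variation error bound, and we show that it does not extend to all law-invariant coherent risk measures.

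**Keywords:** Stochastic programming, Mixed-integer recourse, Asymptotic convexity, Equidistribution, Risk measures

## 1 Introduction

A multistage stochastic mixed-integer program (M-SMIP) describes a sequence of partly discrete decisions, each taken after more data have been observed. Its expected cost-to-go functions $Q_t$ are generally non-convex. Methods for convex models [16] therefore require substantial changes [24]. Dispersed right-hand sides, however, can average out the non-convexity. This paper identifies the precise kind of dispersion that is needed.

For two stages, Romeijnders et al. [18] bound the distance from $Q_2$ to a convex function by the total variations of the densities in the model. Kryeziu [11] gives bounds in terms of other variations of a density, and risk-averse two-stage models are treated in [20, 21]. For simple integer recourse, the densities that make $Q_2$ exactly convex are described in [10].

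The closest work is that of Lin, Romeijnders and van Beesten [13]. Their main result, Theorem 6, states that for each $\epsilon>0$ there *exist* densities for which every $Q_t$ is $\epsilon$-close to a convex function. The densities are selected backwards in time, and the variability required at stage $t$ depends on the choices made for later stages. Their Theorem 4 gives a total variation bound for a single stage, with a constant that depends on the later-stage scenario tree. They leave sampled distributions and risk-averse multistage models for future research.

We replace the existence statement by a characterization. For random vectors $\omega^k\in\mathbb R^m$, the relevant condition is

$$
\lim_{k\to\infty}\ \sup_{b\in\mathbb R^m}\Big|\mathbb E\big[e^{2\pi \mathrm i\, q^\top\omega^k}\,\mathbf 1\{A\omega^k\le b\}\big]\Big|=0
\tag{E}
$$

for all non-zero $q\in\mathbb Q^m$ and all non-singular $A\in\mathbb Q^{m\times m}$. For models with rational matrices, complete recourse, finite value functions and finite first moments, we obtain the following results.

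- Condition (E) is necessary and sufficient for $Q_t$ to be asymptotically convex in every model with $\omega_t=\omega^k$ (Theorem 3). The convergence is uniform over stage-wise independent later stages and over finite later-stage scenario trees of any size, provided they are independent of $\omega_t$. In particular, the stages may become dispersed at unrelated speeds.
- The criterion covers distributions for which total variation bounds give no information. These include one-factor, finitely supported and empirical distributions (Corollary 2). Where total variation does apply, the constant in the bound can be chosen independently of the later-stage distributions (Theorem 1).
- Under stage-wise independence, a total variation bound holds for a class of nested risk measures that contains mean-CVaR (Theorem 4). It fails in a three-stage model whose risk measure is a maximum of two mean-CVaR measures (Example 2).

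Instead of Gomory relaxations, we use an exchange inequality that survives the dynamic programming recursion. It reduces approximate convexity to a local question. It also lets us approximate the increments of all stage-$t$ value functions by those of a single mixed-integer program.

Several ingredients have precedents. Conformal splitting is the device behind the proximity theorem of Cook et al. [4], and the exchange inequality for separable convex functions appears in [14]. Eisenbrand and Rothvoss [6] and Ligthart [12] show that pure integer value functions are convex on the cosets of a lattice. The pairwise exchanges in [12] are close to our Lemma 1(b). Test-set and proximity bounds that do not depend on the number of scenarios are given in [1, 5]. Discrepancies and Vapnik–Chervonenkis classes are established tools for two-stage stability [8, 19].

Section 2 sets up the model. Section 3 develops the exchange inequality, and Section 4 the reduction to a single program. Section 5 proves the characterization, Section 6 treats risk measures, and Section 7 concludes.

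## 2 Formulation of the model

For $t=1,\dots,T$, let
$$X_t=\{x\in\mathbb R_+^{n_t}: H_tx\le h_t,\ x_j\in\mathbb Z\ \text{for } j\in I_t\}.$$
The system $H_tx\le h_t$ holds the deterministic constraints, such as bounds on binary variables. The problem is to minimize $c_1^\top x+Q_2(x)$ over $x\in X_1$. Here $Q_{T+1}\equiv0$ and, for $t=2,\dots,T$,

$$Q_t(x)=\mathbb E[v_t(\omega_t-T_tx)],\qquad x\in\mathbb R^{n_{t-1}},\tag{1}$$

$$v_t(s)=\inf\{c_t^\top x+Q_{t+1}(x): W_tx=s,\ x\in X_t\},\qquad s\in\mathbb R^{m_t}.\tag{2}$$

By a *model* we mean the data $(W_t,T_t,X_t,c_t)_t$, without the distributions. The following assumption is in force throughout.

**Assumption 1** For $t=2,\dots,T$:

(a) the matrices $W_t$, $T_t$ and $H_t$ are rational;

(b) $W_tX_t=\mathbb R^{m_t}$;

(c) $v_t>-\infty$ everywhere, and $\omega_t$ has a finite first moment.

To state results that are uniform in the later stages, we collect all value functions that a model can produce.

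**Definition 1** Put $\mathcal Q_{T+1}=\{0\}$. For $t=T,\dots,2$, let $\mathcal V_t$ consist of the real-valued functions (2) with $Q_{t+1}\in\mathcal Q_{t+1}$. Let $\mathcal Q_t$ consist of the functions $x\mapsto\mathbb E[v^J(\xi-T_tx)]$, where $(J,\xi)$ is a random pair, $J$ takes finitely many values, each $v^j$ lies in $\mathcal V_t$, and $\xi$ is integrable.

Constant indices $J$ give stage-wise independent models with arbitrary distributions. Taking $\xi$ to be a function of $J$ gives finite scenario trees. Both settings of [13] are therefore included. All functions in Definition 1 are lower semianalytic, and hence universally measurable [2, Propositions 7.47 and 7.48]. Finiteness of the expectations follows from Proposition 1 below.

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm. For $F:\mathbb R^n\to\mathbb R$, we use

$$[F]=\sup_{\|x-x'\|\le1}|F(x)-F(x')|,\qquad \Delta_d^2F(x)=F(x+d)+F(x-d)-2F(x),$$

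$$\nu(F)=\inf\{\|F-\hat F\|_\infty:\ \hat F:\mathbb R^n\to\mathbb R\text{ convex}\}.$$

Note that $|F(x)-F(x')|\le\lceil\|x-x'\|\rceil\,[F]$ and $\Delta^2_dF\ge-4\nu(F)$. A sequence $(F^k)$ is *asymptotically convex* if $\nu(F^k)\to0$. Finally, with $d_{\rm TV}$ the total variation distance between laws, let

$$\tau_t=\sup_{\|x\|\le1}d_{\rm TV}(\omega_t,\ \omega_t+T_tx).$$

## 3 An exchange property of the value functions $v_t$

In this section we find an inequality that all members of $\mathcal V_t$ satisfy with the same parameters. We then use it to bound $\nu(Q_t)$ by second differences with bounded steps.

### 3.1 Aligned pairs

**Definition 2** A *frame* on $\mathbb R^n$ is a pair $\Gamma=(\mathcal A,D)$, where $\mathcal A=-\mathcal A\subset\mathbb Z^n$ is finite and $D$ is a positive integer. A pair $(z,g)\in D\mathbb Z^n\times\mathbb R^n$ is *$\Gamma$-aligned* if
$$a^\top z>0\ \Longrightarrow\ a^\top g\ge D\qquad\text{for all }a\in\mathcal A.$$
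A function $G:\mathbb R^n\to\mathbb R$ has the *$\Gamma$-exchange property* if, for all $x$ and all $\Gamma$-aligned $(z,g)$,

$$G(x+z)+G(x+g)\le G(x)+G(x+z+g).\tag{3}$$

We *refine* a frame by enlarging $\mathcal A$ and replacing $D$ by a multiple. This can only remove aligned pairs, so it preserves (3). If $(z,g)$ is aligned, then so is $(z,z+2g)$.

A frame *fits* $X_t$ if $\mathcal A$ contains the unit vectors and a positive multiple of each row of $H_t$. For an aligned pair and $a\in\mathcal A$, both $a^\top z$ and $a^\top g$ lie between $0$ and $a^\top(z+g)$. Since $z$ is integral, the aligned pairs of a fitting frame satisfy

$$x,\ x+z+g\in X_t\ \Longrightarrow\ x+z,\ x+g\in X_t.\tag{4}$$

**Lemma 1** *Let $\Gamma$ be a frame on $\mathbb R^n$ and let $W\in\mathbb Q^{m\times n}$.*

*(a) There is an integer $R$ such that every $d\in\mathbb R^n$ can be written as $d=z+g$ with $(z,g)$ $\Gamma$-aligned, $\|g\|\le R$, and $Wz=0$ whenever $\|Wd\|\le1$.*

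*(b) If $W$ has rank $m$, there is a frame $\Gamma'=(\mathcal A',D')$ on $\mathbb R^m$ with the following property. Whenever $Wd=z'+g'$ with $(z',g')$ $\Gamma'$-aligned, we can write $d=z+g$ with $(z,g)$ $\Gamma$-aligned and $Wz=z'$.*

*Proof* Choose a positive integer $N$ with $NW$ integral. Refine $\Gamma$ so that $\mathcal A$ contains the rows of $\pm NW$ and $N$ divides $D$.

A *sign cone* of a finite set of vectors is obtained by prescribing a weak sign for the inner product with each of them. The sign cones of $\mathcal A$ cover $\mathbb R^n$, and each is generated by finitely many vectors of $D\mathbb Z^n$. Let the matrix $U$ have all these generators $u_j$ as columns. Write $d=U\lambda$, where $\lambda\ge0$ is supported on the generators of one sign cone.

Call an integer vector $\mu\ge0$ *admissible* if $\mu_j\le\lambda_j-1$ whenever $\mu_j>0$. For such $\mu$, the pair $(U\mu,d-U\mu)$ is aligned. Indeed, if $a^\top U\mu>0$, then $a^\top u_j\ge D$ for some $j$ with $\mu_j>0$. It follows that $a^\top u_i\ge0$ whenever $\lambda_i>0$, and so $a^\top U(\lambda-\mu)\ge D$.

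(a) Take $\mu_j=\max\{\lfloor\lambda_j\rfloor-1,0\}$, $z=U\mu$ and $R=2\sum_j\|u_j\|$. If $Wz\ne0$, some row $a$ of $\pm NW$ has $a^\top z>0$. Then $a^\top d>D\ge N$, so $\|Wd\|>1$.

(b) The matrix $B=WU$ is integral and has rank $m$. Let $M$ be the least common multiple of its non-zero $m\times m$ minors. Let $\mathcal A'$ be a finite symmetric set of integer vectors that contains generators of every sign cone of the columns $B_j$. Let $D'$ be a multiple of $M$ with $D'\ge2M\sum_j|a^\top B_j|$ for all $a\in\mathcal A'$.

Put $\bar\lambda_j=M\max\{\lfloor\lambda_j/M\rfloor-1,0\}$, so that $0\le\lambda_j-\bar\lambda_j<2M$. The set $Z=\{B\mu:0\le\mu\le\bar\lambda\}$ has support function $h_Z(a)=\sum_j\bar\lambda_j(a^\top B_j)^+\ge0$. If $a\in\mathcal A'$ and $a^\top z'>0$, then
$$a^\top z'=a^\top B\lambda-a^\top g'\le a^\top B\lambda-D'\le a^\top B\bar\lambda\le h_Z(a).$$
Thus $a^\top z'\le h_Z(a)$ for all $a\in\mathcal A'$. As $h_Z$ is linear on each sign cone, this holds for all $a\in\mathbb R^m$, and hence $z'\in Z$.

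Let $\mu$ be a vertex of $\{\mu:B\mu=z',\ 0\le\mu\le\bar\lambda\}$. All entries of $z'$ and $\bar\lambda$ are multiples of $M$, so $\mu$ is integral by Cramer's rule. It is admissible, and $z=U\mu$ has the required properties. $\square$

### 3.2 Propagation through the stages

Fix $t$. For $G:\mathbb R^{n_t}\to\mathbb R$, put $v_G(s)=\inf\{G(x):W_tx=s,\ x\in X_t\}$. We call $x\in X_t$ *feasible for $s$* if $W_tx=s$.

**Lemma 2** *Let $\Gamma$ fit $X_t$, and let $R$ and $\Gamma'$ be given by Lemma 1 for $W_t$. Suppose that $G$ has the $\Gamma$-exchange property and that $v_G$ is real-valued.*

*(a) The function $v_G$ has the $\Gamma'$-exchange property.*

*(b) For every $G'$ with $v_{G'}$ real-valued, $[v_G-v_{G'}]\le R\,[G-G']$. In particular, taking $G=0$ gives $[v_{G'}]\le R\,[G']$.*

*Proof* (a) Let $(z',g')$ be $\Gamma'$-aligned, and let $x$ and $x'$ be feasible for $s$ and $s+z'+g'$. Split $x'-x=z+g$ by Lemma 1(b). By (4), the points $x+z$ and $x+g$ are feasible for $s+z'$ and $s+g'$. Then (3) gives $v_G(s+z')+v_G(s+g')\le G(x)+G(x')$. Take the infimum over $x$ and $x'$.

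(b) Let $x$ and $x'$ be feasible for $s$ and $s'$, where $\|s-s'\|\le1$. Split $x'-x=z+g$ by Lemma 1(a). Then $x+z$ is feasible for $s$, and $x+g$ is feasible for $s'$. By (3),
$$
\begin{aligned}
v_G(s')+v_{G'}(s)&\le G(x+g)+G'(x+z)\\
&\le G(x)+G'(x')+(G-G')(x')-(G-G')(x'-g)\\
&\le G(x)+G'(x')+R\,[G-G'].
\end{aligned}
$$
Take the infimum over $x$ and $x'$, and then interchange $s$ and $s'$. $\square$

**Proposition 1** *For each $t$, the members of $\mathcal V_t$ have the exchange property for a common frame, and so do the members of $\mathcal Q_t$. There is a constant $L$ such that $[F]\le L$ for all of these functions $F$. The frames and $L$ depend only on the model.*

*Proof* We use backward induction, starting from $\mathcal Q_{T+1}$. Adding a linear function does not affect (3). After refining the frame of $\mathcal Q_{t+1}$ to fit $X_t$, Lemma 2 therefore yields both claims for $\mathcal V_t$.

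Let $(\mathcal A',D')$ be the frame of $\mathcal V_t$, and let $N$ be a positive integer with $NT_t$ integral. If $(z,g)$ is aligned for $(NT_t^\top\mathcal A',ND')$, then $(-T_tz,-T_tg)$ is aligned for $(\mathcal A',D')$. Hence all functions $F(x)=v(\xi-T_tx)$ with $v\in\mathcal V_t$ and $\xi$ fixed satisfy (3) for one frame, and $[F]\le\lceil\|T_t\|\rceil[v]$. Both properties pass to expectations. These are finite because $v$ grows at most linearly. $\square$

### 3.3 From local to global approximate convexity

The next lemma is a form of the stability theorem for convex functions [9, 15].

**Lemma 3** *Let $K\subseteq\mathbb R^n$ be convex, and let $F:K\to\mathbb R$ be bounded on bounded sets. If $\Delta_d^2F(x)\ge-\delta$ whenever $x\pm d\in K$, then the convex envelope $\check F$ of $F$ on $K$ satisfies $F-n\delta\le\check F\le F$.*

*Proof* See Appendix A.1. $\square$

**Proposition 2** *There is an integer $R$, depending only on the model, such that every $Q\in\mathcal Q_t$ satisfies*
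$$\nu(Q)\le\|Q-\check Q\|_\infty\le n_{t-1}\sup_{x,\ \|g\|\le R}|\Delta_g^2Q(x)|.$$

*Proof* Split an arbitrary step as $d=z+g$ by Lemma 1(a), using the frame of $\mathcal Q_t$ and $W=0$. Apply (3) at the point $x-d$ to the aligned pair $(z,z+2g)$. This gives
$$Q(x-g)+Q(x+g)\le Q(x-d)+Q(x+d).$$
So $\Delta_d^2Q(x)\ge\Delta_g^2Q(x)$, and Lemma 3 applies. $\square$

Now let $v$ be any universally measurable function with $[v]<\infty$, and put $F(x)=\mathbb E[v(\omega_t-T_tx)]$. Then

$$\Delta_g^2F(x)=\mathbb E[\phi(\omega_t+T_tg)]-\mathbb E[\phi(\omega_t)],\qquad \phi(s)=v(s-T_tx)-v(s-T_tx-T_tg).\tag{5}$$

If $r$ is a positive integer and $\|g\|\le r$, then $|\phi|\le\lceil r\|T_t\|\rceil[v]$ and $d_{\rm TV}(\omega_t,\omega_t+T_tg)\le r\tau_t$. Therefore

$$|\Delta_g^2F(x)|\le2r\lceil r\|T_t\|\rceil\,[v]\,\tau_t.\tag{6}$$

**Theorem 1** *There is a constant $C$, depending only on the model, such that $\nu(Q_t)\le C\tau_t$ for every $t\ge2$, every $v_t\in\mathcal V_t$ and every integrable $\omega_t$.*

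*Proof* Combine Propositions 1 and 2 with (6). $\square$

Suppose that $\omega_t$ has conditional densities $f_i$ with total variations $|\Delta|f_i$. Shifting one coordinate at a time gives
$$\tau_t\le\tfrac12\|T_t\|\sum_i\mathbb E\big[|\Delta|f_i(\cdot\mid\omega_{t,-i})\big].$$
So a bound of the form in [13, Theorem 4] holds with one constant for all scenario trees, if the convex envelope is used as the approximation.

## 4 Reduction of $\mathcal V_t$ to a single mixed-integer program

If $\omega_t$ is discrete and $T_t\neq0$, then $\tau_t=1$, and Theorem 1 gives no convergence. To go further we need to know the shape of the increments $\phi$ in (5). We first describe the increments of a fixed program. We then show that one such program suffices for all of $\mathcal V_t$.

### 4.1 Level sets of increments

**Definition 3** Let $\mathcal F=(f_1,\dots,f_K)$ be a list of real Borel functions, possibly with repetitions. An *$\mathcal F$-cell* is a set defined by imposing, for each $i$, either $f_i\le\theta_i$ or $f_i>\theta_i$, with arbitrary real thresholds $\theta_i$. A *quasi-linear form* is a function $f(u)=a^\top u+b^\top\{Mu\}$, where $a$, $b$ and $M$ are rational and $\{\cdot\}$ is the componentwise fractional part.

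The $\mathcal F$-cells cut out at most $(2N+2)^K$ subsets of any $N$ points. Let $P_N$ be the empirical measure of $N\ge2/\delta^2$ independent draws from any distribution $P$. The Vapnik–Chervonenkis inequality [22] then gives

$$\mathbb P\Big(\sup_{S\ \mathcal F\text{-cell}}|P_N(S)-P(S)|>\delta\Big)\le4(4N+2)^Ke^{-N\delta^2/8}.\tag{7}$$

By a *rational program* we mean a function
$$w(u)=\inf\{\bar c^\top y:\bar Wy=u,\ y\ge0,\ y_j\in\mathbb Z\text{ for }j\in\bar I\}$$
with $\bar c$ and $\bar W$ rational. It may take infinite values. The next lemma rests on the classical structure of such functions [3, 4].

**Lemma 4** *For every rational program $w$ there is a list $\mathcal F$ of $K$ quasi-linear forms with the following property. For all vectors $r,r'$ and all $\theta\in\mathbb R$, there is a disjoint union $S$ of at most $2^K$ $\mathcal F$-cells such that*
$$u\in S\iff w(u+r)-w(u+r')>\theta$$
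*whenever both values of $w$ are finite.*

*Proof* See Appendix A.1. $\square$

### 4.2 Uniform approximation of increments

**Theorem 2** *For every model, every $t\ge2$ and every $\epsilon>0$, there is a rational program $w$ with the following property. For each $v\in\mathcal V_t$ there is a vector $p$ such that $w(\cdot,p)$ is real-valued on $\mathbb R^{m_t}$ and $[v-w(\cdot,p)]\le\epsilon$.*

*Proof* We use backward induction on $t$. Fix $\beta>0$, and let $v=v_G$, where $G(x)=c_t^\top x+Q(x)$ and $Q\in\mathcal Q_{t+1}$.

*Step 1: replacing $Q$ by a finite average.* We construct a real-valued $Q'$ with $[Q-Q']\le\beta$. For $t=T$, take $Q'=0$. Otherwise write $Q(x)=\mathbb E[v^J(\xi-T_{t+1}x)]$ and put $l=1+\lceil\|T_{t+1}\|\rceil$. Let $w'$ be the program for stage $t+1$ and accuracy $\beta/(2l)$, and let $p_j$ be the vector that belongs to $v^j$. Set $\eta=(\xi,p_J)$ and $\bar Tx=(T_{t+1}x,0)$. Then $\tilde Q(x)=\mathbb E[w'(\eta-\bar Tx)]$ satisfies $[Q-\tilde Q]\le\beta/2$.

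For $\|x-x'\|\le1$, consider $\phi(u)=w'(u-\bar Tx)-w'(u-\bar Tx')$ on the set $\mathbb R^{m_{t+1}}\times\{p_j\}_j$, which carries $\eta$. There $|\phi|\le\Phi:=lL+\beta$. By Lemma 4, the superlevel sets of $\phi$ are given by disjoint unions of at most $2^K$ cells, for a list that depends only on $w'$.

Let $\delta=\beta/(2^{K+2}\Phi)$. By (7), there are points $\eta_1,\dots,\eta_N$ in the set above whose empirical measure is within $\delta$ of the law of $\eta$ on every cell. The number $N$ depends only on $K$ and $\delta$. Integrating over the levels $\theta\in[-\Phi,\Phi]$ gives
$$\Big|\mathbb E[\phi(\eta)]-\frac1N\sum_{i}\phi(\eta_i)\Big|\le2\Phi\,2^K\delta=\beta/2,$$
simultaneously for all such $x,x'$. Hence $Q'(x)=\frac1N\sum_iw'(\eta_i-\bar Tx)$ satisfies $[Q-Q']\le\beta$.

*Step 2: the minimization.* Fix a rational vector $c'$ such that all entries of $c'-c_t$ lie in $[\beta,2\beta]$, and put $G'(x)=c'^\top x+Q'(x)$. For $x\ge0$,
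$$G'(x)-G(x)\ge\beta\|x\|_1+(Q'-Q)(0)-\beta(\|x\|+1)\ge(Q'-Q)(0)-\beta.$$
So $v_{G'}$ is real-valued. Proposition 1 and Lemma 2(b) give $[v-v_{G'}]\le R(2n_t+1)\beta$, where $R$ depends only on the model. This is at most $\epsilon$ for small $\beta$.

Let $(\bar c,\bar W)$ be the data of $w'$. Then $v_{G'}(s)$ is the infimum of $c'^\top x+\frac1N\sum_i\bar c^\top y_i$ subject to
$$W_tx=s,\qquad H_tx+y_0=h_t,\qquad \bar Tx+\bar Wy_i=\eta_i\quad(i=1,\dots,N),$$
with non-negative variables and the inherited integrality constraints. For $t=T$, the variables $y_1,\dots,y_N$ and their constraints are absent. This is a rational program evaluated at $(s,p)$, where $p=(h_t,\eta_1,\dots,\eta_N)$. Its matrix and cost vector do not depend on $v$. $\square$

Theorem 2 controls increments only, and $v-w(\cdot,p)$ may be unbounded. This weaker requirement is what allows $N$ to be independent of the spread of the later-stage distributions.

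## 5 Characterization of asymptotic convexity

### 5.1 Equidistribution on cones

**Definition 4** For a random vector $\omega\in\mathbb R^m$, a vector $q$ and a matrix $A$ with $m$ columns, let
$$\gamma_{q,A}(\omega)=\sup_b\big|\mathbb E[e^{2\pi\mathrm i\,q^\top\omega}\mathbf 1\{A\omega\le b\}]\big|.$$
A sequence $(\omega^k)$ is *equidistributed on cones* if it satisfies (E), that is, if $\gamma_{q,A}(\omega^k)\to0$ for all non-zero $q\in\mathbb Q^m$ and all non-singular $A\in\mathbb Q^{m\times m}$.

We allow $A$ to have no rows, in which case the indicator equals one. Two consequences of equidistribution are needed. The first concerns the sets called hyperslices in [13, 18].

**Lemma 5** *Suppose that $\mathbb E[e^{2\pi\mathrm i\,q^\top\omega^k}]\to0$ for all non-zero $q\in\mathbb Q^m$. Then $\sup_\theta\mathbb P(|a^\top\omega^k-\theta|\le r)\to0$ for every non-zero $a\in\mathbb Q^m$ and every $r>0$.*

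**Lemma 6** *Let $(\omega^k)$ be equidistributed on cones, let $\mathcal F$ be a finite list of quasi-linear forms on $\mathbb R^m$, and let $r>0$. Then*
$$\sup_{S\ \mathcal F\text{-cell}}\ \sup_{\|u\|\le r}\big|\mathbb P(\omega^k+u\in S)-\mathbb P(\omega^k\in S)\big|\to0.$$

Both lemmas are proved in Appendix A.2.

### 5.2 The main theorem

**Theorem 3** *Let $(\omega^k)$ be a sequence of integrable random vectors in $\mathbb R^m$. For a stage $t\ge2$ with $m_t=m$ and for $v\in\mathcal V_t$, write $Q^k_v(x)=\mathbb E[v(\omega^k-T_tx)]$. The following statements are equivalent.*

*(i) The sequence $(\omega^k)$ is equidistributed on cones.*

*(ii) For every model satisfying Assumption 1 and every stage $t\ge2$ with $m_t=m$,*
$$\lim_{k\to\infty}\ \sup_{v\in\mathcal V_t}\nu(Q_v^k)=0.$$

*(iii) For every two-stage model satisfying Assumption 1 with $m_2=m$, we have $\nu(Q^k_{v_2})\to0$.*

*Proof* (i)$\Rightarrow$(ii). Let $R$ be as in Proposition 2, and put $r=1+\lceil R\|T_t\|\rceil$. Fix $\epsilon>0$. Let $w$ be the program of Theorem 2, and let $f_1,\dots,f_K$ be its forms from Lemma 4. The functions $s\mapsto f_i(s,0)$ make up a list $\mathcal F$ of quasi-linear forms on $\mathbb R^m$. Let $\alpha_k\to0$ be the supremum in Lemma 6 for $\mathcal F$ and $r$.

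Take $v\in\mathcal V_t$ with its vector $p$, any $x$, and $\|g\|\le R$. The function $\phi$ in (5) is uniformly within $r\epsilon$ of
$$\phi'(s)=w(s-T_tx,p)-w(s-T_tx-T_tg,p),$$
and $|\phi'|\le r(L+\epsilon)$. By Lemma 4 with $u=(s,0)$, each set $\{\phi'>\theta\}$ is a disjoint union of at most $2^K$ $\mathcal F$-cells. Integrating over $\theta$ in (5) gives
$$|\Delta_g^2Q_v^k(x)|\le2r\epsilon+2r(L+\epsilon)2^K\alpha_k.$$
The right-hand side does not depend on $v$, $x$ or $g$. By Proposition 2,
$$\limsup_{k\to\infty}\ \sup_{v\in\mathcal V_t}\nu(Q_v^k)\le2n_{t-1}r\epsilon.$$
Since $r$ does not depend on $\epsilon$, (ii) follows.

(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i). Let $q\in\mathbb Q^m$ be non-zero. Let $A$ be either a non-singular rational matrix with rows $a_1,\dots,a_m$, or the matrix without rows. Put $a_0=0$ and $\psi(\theta)=\lceil\theta\rceil-\theta$, and consider
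$$v(s)=\max\Big\{\psi(q^\top s),\ \max_{i\ge0}a_i^\top s\Big\}.$$
This function equals
$$\min\{\zeta:\ u=s,\ \ 0\le y-q^\top u\le\zeta,\ \ a_i^\top u\le\zeta\ \forall i,\ \ y\in\mathbb Z\}.$$
After writing the free variables as differences of non-negative ones, we obtain a second stage that satisfies Assumption 1. Take $T_2=I$.

Choose $d$ with $q^\top d=\frac12$, and let $\sigma=\Delta^2_{1/2}\psi$. This function has period one. It equals $-1$ on $(0,\frac12]$ and $1$ on $(\frac12,1]$. Let $\mathcal N$ be the union of the hyperslices
$$\Big\{s:|(a_i-a_j)^\top s|\le1+4\max_l|a_l^\top d|\Big\},\qquad 0\le i<j.$$

Let $s\notin\mathcal N$. On the segment $s+[-2,2]d$, a single index $i$ maximizes the linear forms $a_i^\top(\cdot)$, with a margin larger than one. We have $i=0$ exactly when $As\le0$, and then $v=\psi(q^\top\cdot)$ on the segment. Otherwise $v$ is linear there. Hence, for $|\theta|\le\frac12$,
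$$\Delta_d^2v(s-2\theta d)=\sigma(q^\top s-\theta)\,\mathbf 1\{As\le0\},\qquad s\notin\mathcal N.$$
Both sides are bounded on all of $\mathbb R^m$. Substitute $s=\omega^k-x$, take expectations, and use $\Delta_d^2Q_v^k\ge-4\nu(Q_v^k)$. For a constant $C$ that depends only on $A$ and $d$, we obtain
$$I_k(x,\theta):=\mathbb E\big[\sigma(q^\top(\omega^k-x)-\theta)\,\mathbf 1\{A\omega^k\le Ax\}\big]\ge-\epsilon_k,$$
where
$$\epsilon_k=4\nu(Q_v^k)+C\sup_{x'}\mathbb P(\omega^k-x'\in\mathcal N).$$

By periodicity this holds for all real $\theta$. Since $I_k(x,\theta+\frac12)=-I_k(x,\theta)$, it follows that $|I_k|\le\epsilon_k$. Multiply $I_k$ by $e^{2\pi\mathrm i\theta}$ and integrate over $\theta\in[0,1]$. The first Fourier coefficient of $\sigma$ has modulus $2/\pi$, and $Ax$ ranges over all vectors $b$. Therefore
$$\gamma_{q,A}(\omega^k)\le\tfrac\pi2\,\epsilon_k.$$

If $A$ has no rows, then $\mathcal N=\emptyset$ and $\epsilon_k\to0$ by (iii). This verifies the hypothesis of Lemma 5. If $A$ is non-singular, the vectors $a_i-a_j$ are non-zero and rational. Lemma 5 and (iii) then give $\epsilon_k\to0$, which proves (i). $\square$

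**Corollary 1** *Fix a model. For each $k$, let $\omega_2^k,\dots,\omega_T^k$ be independent, suppose that Assumption 1 holds, and let $Q_t^k$ be the resulting expected cost-to-go functions. If $(\omega_t^k)_k$ is equidistributed on cones for every $t$, then $\max_t\nu(Q_t^k)\to0$.*

*Proof* For every $k$, the stage-$t$ value function lies in $\mathcal V_t$. Apply Theorem 3(ii). $\square$

**Remark 1** As in [13, Theorem 6], the convex approximations can be taken polyhedral; see Appendix A.3.

### 5.3 Distributions that satisfy the criterion

**Corollary 2** *Let the random vectors below be integrable.*

*(a) If $\sup_{\|u\|\le1}d_{\rm TV}(\omega^k,\omega^k+u)\to0$, then (E) holds.*

*(b) Let $\omega^k=\bar\omega^k+\sigma_k\Lambda\xi$, where $\bar\omega^k$ is deterministic, $\sigma_k\to\infty$, $\Lambda\in\mathbb R^{m\times l}$, and $\xi\in\mathbb R^l$ has a density. Then (E) holds if and only if the rows of $\Lambda$ are linearly independent over $\mathbb Q$.*

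*(c) Let $\omega^k$ be uniform on $\{a,2a,\dots,ka\}$, where $a\in\mathbb R^m$ and the numbers $1,a_1,\dots,a_m$ are linearly independent over $\mathbb Q$. Then (E) holds.*

*(d) Suppose that $(\omega^k)$ satisfies (E) and $N_k/\log k\to\infty$. Then, almost surely, the empirical distributions of $N_k$ independent draws from $\omega^k$ satisfy (E).*

*Proof* (a) Theorem 1 implies statement (iii) of Theorem 3.

(b) If $\Lambda^\top q=0$ for a non-zero rational $q$, then $\gamma_{q,A}(\omega^k)=1$. Suppose instead that $\Lambda^\top q\ne0$. The event $\{A\omega^k\le b\}$ has the form $\{\xi\in K\}$ with $K$ convex. For a compactly supported $C^1$ function $f$, integration by parts along lines parallel to $\Lambda^\top q$ gives
$$\int_Kf(y)e^{2\pi\mathrm i\,\sigma_kq^\top\Lambda y}\,dy=O(1/\sigma_k),$$
uniformly in $K$. Such functions are dense in $L^1$, so $\gamma_{q,A}(\omega^k)\to0$.

(c) The indices $j$ with $jAa\le b$ form an interval, and $q^\top a$ is irrational. Summing a geometric series gives $\gamma_{q,A}(\omega^k)\le1/(k|\sin\pi q^\top a|)$.

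(d) Apply (7) to the list formed by $\cos(2\pi q^\top s)$, $\sin(2\pi q^\top s)$ and the entries of $As$. By the Borel–Cantelli lemma, the largest error over its cells tends to zero almost surely. Integrating over levels shows that the empirical and true values of $\gamma_{q,A}$ differ by $o(1)$. There are only countably many pairs $(q,A)$. $\square$

By (b), a single scalar factor with rationally independent loadings is enough, however many constraints it drives. In (d), the sample size need not be related to the variance of $\omega^k$. The next example shows that the cones cannot be left out of (E).

**Example 1** Let $\omega^k$ have density $(1+\operatorname{sgn}(s)\cos2\pi s)/(2k)$ on $[-k,k]$. Its characteristic function tends to zero at every non-zero frequency, so $\omega^k$ becomes uniform modulo every period. However, $\mathbb E[e^{2\pi\mathrm i\,\omega^k}\mathbf 1\{\omega^k\le0\}]=-\frac14$ for all $k$. By Theorem 3, some two-stage model is not asymptotically convex along this sequence.

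## 6 Asymptotic convexity under nested risk measures

In this section the vectors $\omega_t$ are stage-wise independent, and (1) is replaced by

$$Q_t(x)=\rho_t\big(v_t(\omega_t-T_tx)\big).\tag{8}$$

Each $\rho_t:L^1\to\mathbb R$ is a convex risk measure: it is monotone and convex, and $\rho_t(Z+c)=\rho_t(Z)+c$ for constants $c$.

### 6.1 A total variation bound

**Assumption 2** There is a constant $\kappa$ such that each $\rho_t$ has the form $\rho_t(Z)=\inf_{\ell\in\mathcal L_t}\mathbb E[\ell(Z)]$, where $\mathcal L_t$ is a countable family of non-decreasing $\kappa$-Lipschitz functions.

This covers the expectation, the conditional value-at-risk
$$\mathrm{CVaR}_\alpha(Z)=\inf_{\eta\in\mathbb Q}\mathbb E\big[\eta+(Z-\eta)^+/(1-\alpha)\big],\qquad 0<\alpha<1,$$
and finite convex combinations of these. The functions $v_t$ and $Q_t$ remain lower semianalytic. Proposition 1 relied on linearity of the expectation, so we now work with approximate inequalities.

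**Theorem 4** *Under Assumptions 1 and 2, there is a constant $C$, depending only on the model and on $\kappa$, such that the functions (8) satisfy*
$$\nu(Q_t)\le C\sum_{j=t}^T\tau_j,\qquad t=2,\dots,T.$$

*Proof* All constants below depend only on the model, on $\kappa$, and on an indicated radius. Monotonicity and translation equivariance give $[Q_t]\le\lceil\|T_t\|\rceil[v_t]$. Together with the last part of Lemma 2(b), this bounds every $[v_t]$ by a constant.

Given $x$, choose $\ell\in\mathcal L_t$ that nearly attains the infimum at $x$. The same $\ell$ gives upper bounds at $x\pm g$. Since $[\ell\circ v_t]\le\kappa[v_t]$, inequality (6) yields

$$\Delta_g^2Q_t(x)\le C_r\tau_t\qquad\text{for }\|g\|\le r.\tag{9}$$

Let $\delta_t=\sup_{x,d}(-\Delta_d^2Q_t(x))$, with $\delta_{T+1}=\tau_{T+1}=0$. By Lemma 3, it suffices to prove

$$\delta_t\le\delta_{t+1}+C'(\tau_t+\tau_{t+1}).\tag{10}$$

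Take a frame that fits $X_t$, and let $R$ and $(\mathcal A',D')$ be given by Lemma 1 for $W_t$. Let $z'\in D'\mathbb Z^{m_t}$, and let $x^\pm$ be feasible for $s\pm z'$, with midpoint $\bar x$. The pair $(z',z')$ is aligned. By Lemma 1(b) and (4), there are points $y$ and $y'$ that are both feasible for $s$ and have midpoint $\bar x$.

Split $\bar x-y=z+g$ by Lemma 1(a), so that $W_tz=0$ and $\|g\|\le R$. Applying (4) at $y$ to the pair $(z,z+2g)$ shows that $\bar x\pm g$ are feasible for $s$. With $G(x)=c_t^\top x+Q_{t+1}(x)$, inequality (9) gives
$$2v_t(s)\le G(\bar x+g)+G(\bar x-g)\le2G(\bar x)+C_R\tau_{t+1}\le G(x^+)+G(x^-)+\beta,$$
where $\beta=\delta_{t+1}+C_R\tau_{t+1}$. Hence $\Delta^2_{z'}v_t\ge-\beta$.

Choose a positive integer $D''$ with $T_t(D''\mathbb Z^{n_{t-1}})\subseteq D'\mathbb Z^{m_t}$. Because $\rho_t$ is a convex risk measure, $\Delta_z^2Q_t\ge-\beta$ for all $z\in D''\mathbb Z^{n_{t-1}}$.

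Finally, write an arbitrary $d$ as a convex combination $\sum_j\lambda_jz_j$ of the vertices of a cube of this lattice with side $D''$. By (9), Lemma 3 applies to $-Q_t$ on every cube with side $D''$. It gives
$$\sum_j\lambda_jQ_t(x\pm z_j)\le Q_t(x\pm d)+n_{t-1}C_{D''}\tau_t.$$
Adding the two inequalities yields $\Delta_d^2Q_t(x)\ge-\beta-2n_{t-1}C_{D''}\tau_t$, which proves (10). $\square$

### 6.2 A coherent risk measure for which convexification fails

A maximum of risk measures can create a kink along a hyperplane whose slope depends on the distribution. A binary decision in the previous stage then produces non-convexity on the scale of the noise itself.

**Example 2** Let $T=3$, $\rho_2=\mathbb E$, and
$$\rho_3=\max\{\mathrm{CVaR}_{1/3},\ \tfrac12\mathbb E+\tfrac12\mathrm{CVaR}_{2/3}\}.$$
This risk measure is coherent and law-invariant. It is a worst-case expectation over measures with likelihood ratio at most two.

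The first-stage decision is $x\in\mathbb R$. In stage two we choose $(u,y)\in\mathbb R\times\{0,1\}$ subject to $u=\omega_2-x$, at cost $\frac{11}{12}y$. The third stage has $v_3(s)=s_1^++s_2^+$, evaluated at $s=\omega_3-(u,y)$. After splitting the free variables, Assumption 1 holds.

For a positive integer $k$, let $\omega_2$ be uniform on $[-k/8,k/8]$, and let $\omega_3=10k\xi+k\zeta$. Here $\zeta$ is uniform on $[-1,1]^2$. The vector $\xi$ is independent of $\zeta$ and takes the values
$$(-1,-1),\ (-1,1),\ (-1,2),\ (1,1)\quad\text{with probabilities}\quad\tfrac13,\ \tfrac13,\ \tfrac{k-1}{3k},\ \tfrac1{3k}.$$
Both $\omega_2$ and $\omega_3$ have densities, and $\tau_2$ and $\tau_3$ are $O(1/k)$.

Let $|u|\le2k$ and $y\in\{0,1\}$. The third-stage cost is zero for the first value of $\xi$. It lies in $[8k,11k]$ for the second value, and it is at least $15k$ for the last two. The lower, middle and upper thirds of its distribution therefore have means
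$$0,\qquad \mu=10k-y,\qquad \mu'=20k-y-u/k.$$
It follows that
$$Q_3(u,y)=\max\Big\{\frac{\mu+\mu'}2,\ \frac\mu6+\frac{2\mu'}3\Big\}=15k-\frac{11}{12}y-\frac{7u}{12k}+\frac1{12}\Big|y-\frac uk\Big|.$$
So, for $|s|\le2k$, the function $v_2(s)$ is an affine function plus $\frac1{12}\min\{|s/k|,|1-s/k|\}$. At $x=0$, $-k/2$ and $-k$, the expectation of this minimum equals $\frac1{16}$, $\frac7{16}$ and $\frac1{16}$. Hence $\Delta^2_{k/2}Q_2(-k/2)=-\frac1{16}$, and $\nu(Q_2)\ge\frac1{64}$ for every $k$.

## 7 Conclusion

Under Assumption 1, equidistribution on cones is exactly the property of the noise that makes every model asymptotically convex. The condition is the same for two stages as for many, and it concerns only the stage under consideration. Smoothness of a density is one way to meet it, but irrational factor loadings and sampling also produce sequences that qualify. Under nested risk measures, vanishing total variation in the current and later stages suffices for mean-CVaR, but not for all law-invariant coherent risk measures.

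Three limitations remain. The necessity in Theorem 3 refers to the class of all models, and an individual model may need less. The theorem provides no rate, and we have not tried to control how the constants in Theorems 1 and 4 grow with the horizon. Finally, our approximations are convex envelopes, and we do not address how to compute them efficiently.

## Appendix A.1. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Restrict $F$ to a segment in $K$, and subtract the affine function that agrees with it at the endpoints. Let $M<\infty$ be the supremum of the difference. Each point of the segment is the midpoint of an endpoint and another point of the segment. So $2M\le M+\delta$, that is, $M\le\delta$.

By induction, Jensen's inequality holds up to $n\delta$ for convex combinations of $n+1$ points. The envelope $\check F$ is the infimum over such combinations [17, Corollary 17.1.5]. $\square$

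*Proof of Lemma 4.* Suppose that $w(u)$ is finite. The LP relaxation is then feasible. It is also bounded, because an improving ray could be taken integral. It thus has an optimal basic solution $y^*=Pu$, where $P$ belongs to a finite set of rational matrices.

Given a feasible mixed-integer point $y$, split $y^*-y=z+g$ by Lemma 1(a), using $\bar W$ and the frame of signed unit vectors with $D=1$. Then $y+z$ is feasible, and $y^*-z$ is feasible for the relaxation. The latter fact gives $\bar c^\top z\le0$. Since $y+z=y^*-g$, compactness yields an optimal solution within distance $R$ of $y^*$.

The integer components of this solution differ from those of $\lfloor Pu\rfloor=Pu-\{Pu\}$ by a bounded integer vector. With these components fixed, the continuous components can be replaced by an optimal basic solution of the remaining LP.

Let $M$ be obtained by stacking the matrices $P$. We have found finitely many candidates $y^j(u)$, each a rational affine function of $(u,\{Mu\})$ that satisfies the integrality constraints. Whenever $w(u)$ is finite, it is the least cost of a candidate with $y^j(u)\ge0$ and $\bar Wy^j(u)=u$.

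Consequently, whether $w(u+r)-w(u+r')>\theta$ holds is determined by the feasibility of the candidates at $u+r$ and $u+r'$, and by the comparisons $\bar c^\top y^j(u+r)-\bar c^\top y^l(u+r')\le\theta$. These amount to finitely many tests
$$\ell\big(u,\{M(u+r)\},\{M(u+r')\}\big)\le\theta'.$$
Each $\ell$ is a fixed rational linear function, and only $\theta'$ depends on $(r,r',\theta)$.

Now $\{M(u+r)\}=\{Mu\}+\{Mr\}-\chi$, where $\chi$ is binary and $\chi_i=1$ exactly when $-\{Mu\}_i\le\{Mr\}_i-1$. The same holds for $r'$, with a vector $\chi'$. For each of the finitely many values of $(\chi,\chi')$, every test becomes a threshold condition on a fixed quasi-linear form.

Let $\mathcal F$ list all these forms with repetitions, including those that determine $\chi$ and $\chi'$. The outcomes of the $K$ threshold conditions partition the space into at most $2^K$ cells, and $S$ is a union of some of them. $\square$

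## Appendix A.2. Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* Fix a positive integer $l$. All non-trivial Fourier coefficients of $a^\top\omega^k/l$ modulo one tend to zero. Its law therefore converges weakly to the uniform law on the circle. The limit has no atoms, so the convergence is uniform over arcs. Hence the limit superior in question is at most $2r/l$. Let $l\to\infty$. $\square$

*Proof of Lemma 6.* *Step 1: from cones to polyhedra.* We show that $\gamma_{q,A}(\omega^k)\to0$ for every non-zero rational $q$ and every rational $A$, by induction on the number of rows. If the rows are linearly independent, complete them to a basis and let the added entries of $b$ tend to infinity. This includes the matrix without rows, so Lemma 5 is available.

Otherwise we use a relation between half-space indicators that goes back to [23]. Take $\lambda\ne0$ with $\lambda^\top A=0$, fix $b$, and put $\chi_i(s)=\mathbf 1\{(As)_i\le b_i\}$. After replacing $\lambda$ by $-\lambda$ if necessary, either $\lambda^\top b<0$, or $\lambda^\top b=0$ and $\lambda$ has a negative entry. Then
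$$\prod_{i:\lambda_i\ge0}\chi_i\prod_{i:\lambda_i<0}(1-\chi_i)\equiv0.$$
Indeed, a point where the product equals one would give $0=\lambda^\top As\le\lambda^\top b$, with strict inequality if $\lambda$ has a negative entry. Expanding the product expresses $\prod_i\chi_i$ as a signed sum of boundedly many products with fewer factors. This completes the induction. By expanding factors $1-\chi_i$, the conclusion extends to sets in which some inequalities $\le$ are replaced by $>$.

*Step 2: separating the periodic conditions.* Write $f_i(s)=a_i^\top s+b_i^\top\{M_is\}$, and choose a positive integer $D$ with all $DM_i$ integral. Let $S$ be a cell with thresholds $\theta_i$. Define $P$ by the conditions with $a_i\neq0$, with $f_i(s)$ replaced by $a_i^\top s$. Define $E$ by the conditions with $a_i=0$. The set $E$ is $D\mathbb Z^m$-periodic. Let $|E|$ be its normalized volume in the torus $\mathbb R^m/D\mathbb Z^m$.

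For $\|u\|\le r$, the sets $S-u$ and $P\cap(E-u)$ agree outside the hyperslices
$$\{s:|a_i^\top s-\theta_i|\le r\|a_i\|_1+\|b_i\|_1\},\qquad a_i\ne0.$$
By Lemma 5, these have uniformly vanishing probability. It therefore suffices to prove that

$$\mathbb P\big(\omega^k\in P\cap(E-u)\big)-|E|\,\mathbb P(\omega^k\in P)\to0\tag{11}$$

uniformly in $S$ and $u$, since the second term does not involve $u$.

*Step 3: proof of (11).* For a bounded Borel function $\varphi$ on the torus with mean $\bar\varphi$, let
$$e_k(\varphi)=\sup_P\big|\mathbb E[(\varphi(\omega^k)-\bar\varphi)\mathbf 1\{\omega^k\in P\}]\big|,$$
where $P$ ranges over the sets from Step 2. By Step 1, $e_k(\varphi)\to0$ for trigonometric polynomials. Uniform approximation extends this to continuous $\varphi$. Bounding from above and below by continuous functions extends it to indicators of boxes.

Partition the torus into $l^m$ equal half-open boxes. On $[0,D]^m$, the forms that define $E$ are affine between finitely many fixed hyperplanes. The boundary of $E$ in this cube thus lies in a number of hyperplanes that is bounded independently of the thresholds. It follows that the boundary of $E-u$ meets $O(l^{m-1})$ boxes, uniformly in $E$ and $u$.

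So $E-u$ lies between two unions of boxes whose normalized volumes differ by $O(1/l)$. For fixed $l$ there are finitely many such unions. Hence
$$\limsup_{k\to\infty}\ \sup_{E,u}e_k(\mathbf 1_{E-u})=O(1/l),$$
and letting $l\to\infty$ proves (11). $\square$

## Appendix A.3. Proof of Remark 1

We first show by backward induction that each $Q\in\mathcal Q_t$ is at finite uniform distance from a real-valued convex polyhedral function. Replacing $Q_{t+1}$ in (2) by such a function changes $v_t$ by a bounded amount. Dropping integrality also does so: the new objective is Lipschitz, and by Lemma 1(a) every point feasible for the relaxation is within a fixed distance of a feasible mixed-integer point. The resulting value function is convex polyhedral. Finally, replacing $\xi$ by $0$ in Definition 1 changes the expectation by at most $L(1+\mathbb E\|\xi\|)$.

The rest follows the conjugacy argument of [13, Theorem 5]. Let $\hat Q$ be convex and at finite uniform distance from $Q$. The domain of its conjugate $\hat Q^*$ is then a polytope, on which $\hat Q^*$ is continuous [7]. Given $\epsilon>0$, the piecewise linear interpolant of $\hat Q^*$ on a sufficiently fine triangulation is within $\epsilon$ of $\hat Q^*$. The conjugate of this interpolant is convex polyhedral and within $\epsilon$ of $\hat Q$. $\square$
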